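# Counting the reshrinkings of f-safe shrinking for support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel SVM solvers save time by removing training points whose dual variables appear settled. False removals are paid for with a *reshrinking*, in which the full gradient is rebuilt and training resumes. The f-safe heuristic of Zimmert et al. removes points by a duality gap test that is safe for $f=1$, but it is run with $f<1$, where it has no guarantee. We ask how often it can fail. For a normalized kernel and $n$ training points, we show that the test, applied at each descreening to the points at their bounds, causes $\mathcal O(f^{-2}\log(n/f))$ reshrinkings. This bound does not depend on the precision, the regularization parameter, the kernel spectrum or any non-degeneracy margin, and it holds even when the exact solution is required. If a point must pass the test $h$ times in a row, the worst case is $\Theta\big(((fh)^{-2}+f^{-2/3})\log n\big)$ for small $f$ and large $n$. In the same setting, thresholds in the style of SVMLight and LIBSVM can cause $\Omega(n)$ reshrinkings.

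## 1 Introduction

In the dual of the support vector machine [1], most variables typically end up at one of their bounds. *Shrinking heuristics* [2, 3] guess these variables early and optimize only the others. A guess can be wrong, so the solver must eventually *descreen*, that is, recompute the gradient of all removed points. This takes $\mathcal O(n\,n_{SV})$ kernel evaluations, where $n_{SV}$ is the number of support vectors. If the check fails, the solver shrinks again and resumes.

Zimmert, Schroeder de Witt, Kerg and Kloft [4] proved that a point can be removed safely once its dual gradient exceeds $\sqrt{k_{ii}G}$ in absolute value, where $G$ is the duality gap. Their *f-safe shrinking* multiplies this threshold by a factor $f<1$. On MNIST they counted between 0 and 37 reshrinkings, against 270 for Joachims' heuristic. It is natural to ask what remains of safety below $f=1$: *how many reshrinkings can the test cause?*

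One would expect the answer to grow with the required precision, because the threshold tends to zero with the gap and fresh mistakes seem possible at every scale. In this paper, we show that it does not. Two consecutive failures can occur only while the gap lies in a window whose endpoints have a ratio polynomial in $n/f$, and failures drive the solver through this window at a geometric rate. We also allow a *history* $h$, so that a point is removed only after passing the last $h$ tests, and we give instances that match our bound in $n$, $f$ and $h$ simultaneously.

We analyze the test as applied at descreenings, where the true gap is known, to points that already sit at the predicted bound. The second condition matters: if points are instead moved to that bound, the solver of [4] is guaranteed to terminate if and only if $f\ge1/\sqrt2$.

## 2 Related Work

Safe screening was introduced by El Ghaoui et al. [5] and carried over to SVM samples by Ogawa et al. [6]. Tests based on the duality gap appear in [7, 4]. Ndiaye et al. [8] and Gupta [9] bound the time that safe rules need to identify the optimal active set. Their bounds depend on the smallest nonzero margin at the optimum, which can be arbitrarily small. The idea of testing over a history of $h$ iterates is due to Joachims [2].

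The closest work is the Blitz working set method of Johnson and Guestrin [10, 11]. Blitz maintains a second iterate by line search and reduces its gap by a factor $1-\xi$ per round, using a region whose radius is of order $\xi^{3/2}$ times the square root of that gap. In our parameters this amounts to $\mathcal O(f^{-2/3}\log(1/\epsilon))$ rounds for relative precision $\epsilon$. Our Propositions 4.2 and 4.4 adapt their argument, with the second iterate appearing only in the proof. The exponent $2/3$ is also optimal for ball optimization oracles, as Carmon et al. [12] show by a chain construction. We therefore do not claim this exponent as new. To our knowledge, the independence of the precision, the trade-off in $h$ and the lower bounds for shrinking are new.

Precision-free round bounds are known for Clarkson's random sampling method [13], which Balcázar et al. [14] applied to SVMs. They carry the combinatorial dimension as a factor, and for kernel SVMs this can be of order $n$.

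## 3 Problem Setup and Notation

Let $(x_1,y_1),\dots,(x_n,y_n)$ be training samples with $y_i\in\{-1,1\}$, and let $k$ be a kernel with feature map $\phi$ into a Hilbert space $\mathcal H$. Put $z_i=y_i\phi(x_i)$ and $k_{ii}=\|z_i\|^2$. We assume $0<k_{\min}\le k_{ii}\le k_{\max}$ and write $\kappa=k_{\max}/k_{\min}$. The kernel is *normalized* if all $k_{ii}=1$, as for the RBF kernel. With $g_i(w):=1-\langle z_i,w\rangle$ and $\omega(\alpha):=\sum_i\alpha_iz_i$, the primal and dual objectives are

$$P(w):=\tfrac12\|w\|^2+C\sum_{i=1}^n[g_i(w)]_+,\qquad D(\alpha):=\sum_{i=1}^n\alpha_i-\tfrac12\|\omega(\alpha)\|^2,\quad\alpha\in[0,C]^n.$$

Their common optimal value is $D^*$. Since $D$ is quadratic with $\nabla D(\alpha)_i=g_i(\omega(\alpha))$,

$$D(\alpha')=D(\alpha)+\sum_i(\alpha'_i-\alpha_i)\,g_i(\omega(\alpha))-\tfrac12\|\omega(\alpha')-\omega(\alpha)\|^2.\tag{1}$$

The duality gap $G_D(\alpha):=P(\omega(\alpha))-D(\alpha)$ is the sum of the nonnegative terms

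$$\gamma_i(\alpha):=C[g_i(\omega(\alpha))]_+-\alpha_ig_i(\omega(\alpha))=\max_{b\in[0,C]}(b-\alpha_i)\,g_i(\omega(\alpha)).$$

Fix $0<f\le1$. Point $i$ *passes* at $\alpha$ with sign $\sigma_i\in\{-1,1\}$ if

$$\gamma_i(\alpha)=0\quad\text{and}\quad\sigma_i\,g_i(\omega(\alpha))>f\sqrt{k_{ii}G_D(\alpha)}.\tag{2}$$

The second condition is the test of [4]. The first then says that $\alpha_i=C$ if $\sigma_i=1$, and $\alpha_i=0$ if $\sigma_i=-1$.

---

**Algorithm 1:** (F-SAFE SHRINKING WITH HISTORY $h$).

**input:** any $\alpha^0\in[0,C]^n$, history $h\in\{1,2,\dots,\infty\}$, precision $\epsilon\ge0$

**initialize:** $\eta:=f^2\epsilon/8$

**for** $t=0,1,2,\dots$ **do**

1. *Descreening:* compute $\nabla D(\alpha^t)$ and $G_D(\alpha^t)$. If $G_D(\alpha^t)\le\epsilon$, **output** $\alpha^t$.
2. *Shrinking:* let $\mathcal R_t$ be the set of points that pass with one and the same sign at all $\alpha^s$ with $\max(0,t-h+1)\le s\le t$.
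3. *Reduced problem:* find $\alpha^{t+1}\in[0,C]^n$ that agrees with $\alpha^t$ on $\mathcal R_t$ and satisfies $\sum_{i\notin\mathcal R_t}\gamma_i(\alpha^{t+1})\le\eta$.

---

The solver in step 3 is arbitrary. In particular it may shrink further, as long as it repairs its own mistakes. Steps 2 and 3 form *round* $t$. We abbreviate

$$w_t=\omega(\alpha^t),\quad D_t=D(\alpha^t),\quad G_t=G_D(\alpha^t),\quad\Delta_t=D^*-D_t\le G_t,\quad d_t=\|w_{t+1}-w_t\|.$$

Round $t$ *fails* if $G_{t+1}>\epsilon$. The number of reshrinkings is the number of failed rounds. For $f=1$ and $\epsilon=0$ it is zero by [4].

## 4 Bounding the Number of Reshrinkings

In this section we prove our main result. We first confine repeated failures to a window of gap values, and then bound the time spent in that window.

**Proposition 4.1.** *If round $t$ fails, then $d_t>f\sqrt{G_t}$ and $D_{t+1}-D_t\ge\frac38d_t^2$. In particular $\Delta_t\ge\frac38f^2G_t>3\eta$.*

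*Proof.* Since $G_{t+1}>\epsilon\ge\eta$, some $i\in\mathcal R_t$ has $\gamma_i(\alpha^{t+1})>0$, which means $\sigma_ig_i(w_{t+1})<0$. Comparing with (2) and using Cauchy–Schwarz gives $d_t>f\sqrt{G_t}$. As $G_t>\epsilon$, this also gives $\eta<d_t^2/8$. Now apply (1) with $\alpha=\alpha^{t+1}$ and $\alpha'=\alpha^t$. The linear term is at most $\sum_{i\notin\mathcal R_t}\gamma_i(\alpha^{t+1})\le\eta$, so $D_{t+1}-D_t\ge\frac12d_t^2-\eta\ge\frac38d_t^2$. □

**Proposition 4.2.** *Let $v\in\mathcal H$, $\theta\in[0,1]$ and $v'=(1-\theta)v+\theta w_{t+1}$. If $\sigma_ig_i(v')\ge0$ for all $i\in\mathcal R_t$, then*

$$P(v')\le(1-\theta)P(v)+\theta(D_{t+1}+\eta).$$

*Proof.* Obtain $P_t$ from $P$ by replacing $C[g_i]_+$ with $\alpha_i^tg_i$ for every $i\in\mathcal R_t$. Then $P_t$ is convex, $P_t\le P$, and $P_t(v')=P(v')$ by the sign condition. Moreover $P_t(w_{t+1})=D_{t+1}+\sum_{i\notin\mathcal R_t}\gamma_i(\alpha^{t+1})\le D_{t+1}+\eta$. The claim follows by convexity. □

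The next statement removes the dependence on the precision. A falsely removed point enters the new gap linearly, whereas the slack it had at its removal is of the order of the square root of the old gap. When gaps are small, a tiny step back towards $w_t$ therefore repairs all mistakes at once. The new gap then greatly overestimates $\Delta_{t+1}$, and the next test is too cautious to fail.

**Proposition 4.3.** *If rounds $t$ and $t+1$ both fail, then*

$$\frac{f^6C^2k_{\min}}{16}\le G_t\le\frac{n^2C^2k_{\max}}{f^2}.$$

*Proof.* The upper bound follows from $f\sqrt{G_t}<d_t\le nC\sqrt{k_{\max}}$.

For the lower bound put $\rho=f\sqrt{k_{\min}G_t}$ and $\delta=G_{t+1}/C$, and let $i\in\mathcal R_t$. Then $\sigma_ig_i(w_t)>\rho$. Also $\sigma_ig_i(w_{t+1})\ge-\delta$, because if this quantity is negative, then $C|g_i(w_{t+1})|=\gamma_i(\alpha^{t+1})\le G_{t+1}$. Hence Proposition 4.2 applies with $v=w_t$ and $\theta=\rho/(\rho+\delta)$. Using $D_t\le D_{t+1}$, we get

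$$D^*\le(1-\theta)(D_t+G_t)+\theta(D_{t+1}+\eta)\le D_{t+1}+\eta+\frac{\delta}{\rho}G_t.$$

Round $t+1$ fails and $\eta\le f^2G_{t+1}/8$, so Proposition 4.1 yields

$$\tfrac14f^2G_{t+1}\le\Delta_{t+1}-\eta\le\frac{G_{t+1}\sqrt{G_t}}{fC\sqrt{k_{\min}}}.$$

Dividing by $G_{t+1}>0$ gives the claim. □

**Proposition 4.4.** *Let $1\le m\le h$ be an integer. If rounds $t,\dots,t+m$ fail, then*

$$\Delta_t\ge\Big(1+\frac{f^2m^3}{16}\Big)\Delta_{t+m}.$$

*Proof.* Put $B=D_{t+m}+\eta$. By Proposition 4.1, every $v\in\mathcal H$ satisfies $P(v)-B\ge\frac23\Delta_{t+m}>0$, and $P(w_j)-B\le G_j$ for $t\le j\le t+m$. Starting from $v_t=w_t$, we construct points $v_j\in\operatorname{conv}\{w_t,\dots,w_j\}$ with

$$U_j:=P(v_j)-B\le\min(G_t,\dots,G_j).$$

Suppose $v_j$ is given and $j<t+m$. Since $m\le h$, each $i\in\mathcal R_j$ passed with sign $\sigma_i$ at all of $\alpha^t,\dots,\alpha^j$. Thus

$$\sigma_ig_i(v_j)\ge f\sqrt{k_{ii}U_j},\qquad\sigma_ig_i(w_{j+1})\ge f\sqrt{k_{ii}U_j}-d_j\sqrt{k_{ii}}.$$

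The number $\theta=f\sqrt{U_j}/d_j$ is less than 1 by Proposition 4.1. So Proposition 4.2 applies to $v'=(1-\theta)v_j+\theta w_{j+1}$ and gives $P(v')-B\le(1-\theta)U_j$. Let $v_{j+1}$ be whichever of $v'$ and $w_{j+1}$ has the smaller primal value. This preserves the required properties, and

$$U_{j+1}^{-1/2}\ge\Big(1+\frac\theta2\Big)U_j^{-1/2}=U_j^{-1/2}+\frac f{2d_j}.$$

Sum over $j=t,\dots,t+m-1$. Hölder's inequality gives $m^3\le(\sum_j1/d_j)^2\sum_jd_j^2$, hence

$$\tfrac23\Delta_{t+m}\le U_{t+m}\le\frac4{f^2m^3}\sum_jd_j^2\le\frac{32}{3f^2m^3}(\Delta_t-\Delta_{t+m}),$$

where the last inequality is Proposition 4.1. □

**Theorem 4.5.** *Let $m=\min(h,\lfloor f^{-2/3}\rfloor)$ and $\Lambda=\ln(43\,\kappa\,n^2f^{-10})$. For every training set, every $C$, every $\alpha^0$ and every $\epsilon\ge0$, Algorithm 1 terminates, and*

$$\boxed{\;\text{number of reshrinkings}\ \le\ \frac{18\,\Lambda}{f^2m^2}\ =\ \mathcal O\Big(\Big(\frac1{f^2h^2}+\frac1{f^{2/3}}\Big)\Lambda\Big).\;}$$

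*Proof.* Suppose that rounds $0,\dots,N-1$ fail, with $N\ge2$. Propositions 4.1 and 4.3 give

$$\tfrac3{128}f^8C^2k_{\min}\le\Delta_{N-2}\le\Delta_0\le n^2C^2k_{\max}/f^2,\tag{3}$$

and the ratio of the outer terms is at most $e^\Lambda$. Apply Proposition 4.4 to $\lfloor(N-2)/m\rfloor$ consecutive groups of $m$ rounds. Since $f^2m^3\le1$, we have $\ln(1+f^2m^3/16)\ge f^2m^3/17$, and so

$$N\le m+1+\frac{17}{f^2m^2}\ln\frac{\Delta_0}{\Delta_{N-2}}.\tag{4}$$

Finally $m+1\le2/(f^2m^2)\le\Lambda/(f^2m^2)$. □

In practice one wants to shrink again whenever the gap has dropped. The cost of a small $f$ is then added to the number of precision levels, whereas in the guarantee of [10, 11] the two are multiplied.

**Corollary 4.6.** *Start from $\alpha=0$ and call Algorithm 1 with $\epsilon_j=2^{-j}nC$ for $j=1,\dots,J$, each call starting from the previous output. If step 3 never decreases $D$, the total number of rounds is at most $2J+19\Lambda/(f^2m^2)$.*

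*Proof.* A call with at most one failure has at most two rounds. If call $j$ has more failures, its initial gap lies both in $(\epsilon_j,2\epsilon_j]$ and in the window of Proposition 4.3. There are at most $2+\log_2(16\kappa n^2f^{-8})\le2\Lambda$ such calls. By (4), each has at most $2+m+17(fm)^{-2}\ln(\Delta_0/\Delta_{N-2})$ rounds. Since $D$ never decreases, (3) shows that these logarithms sum to at most $\Lambda$. Now use $m\le(fm)^{-2}$. □

## 5 Worst-Case Training Sets

Let $N(n,f,h)$ be the largest number of reshrinkings over all training sets of size $n$ with a normalized kernel, all $C$, $\epsilon$ and $\alpha^0$, and all solvers for step 3. To bound it from below, we prescribe a run and then build a training set that produces it.

A *block* is an affine function $W_j(u)=b_j-\langle a_j,u\rangle$ on a Euclidean space $E$, with *slope* $a_j$ and an integer *size* $\ell_j>\|a_j\|$. A *script* consists of finitely many blocks and of weights $\beta_j^t\in[0,1]$ for $t=0,\dots,T$. We put

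$$u_t=\sum_j\beta_j^ta_j,\quad\Gamma_t=\sum_j\big([W_j(u_t)]_+-\beta_j^tW_j(u_t)\big),\quad L=\sum_j\ell_j,\quad\nu=\max_j\frac{\|a_j\|}{\ell_j}.$$

We require $|b_j|\le L\ell_j$. Since $\|u_t\|\le L$, this is automatic when $W_j$ vanishes at some $u_t$.

Block $j$ is *wrong* at $t$ if its term in $\Gamma_t$ is positive. It *passes* at $t$, with the sign of $W_j(u_t)$, if it is not wrong and $|W_j(u_t)|>f\ell_j\sqrt{\Gamma_t}$. The script is *valid* if for all $t<T$:

- **(a)** $\Gamma_t>0$;
- **(b)** no block with $\beta_j^{t+1}\ne\beta_j^t$ passes at $t$;
- **(c)** every block that is wrong at $t+1$ passes with one sign at all $s$ with $\max(0,t-h+1)\le s\le t$.

**Proposition 5.1.** *Given a valid script and $n\ge12L/(1-\nu^2)$, there are unit vectors $z_1,\dots,z_n\in\mathbb R^2\times E$, a value $C$ and a start $\alpha^0$ such that every run of Algorithm 1 with $\epsilon=0$ has at least $T-1$ reshrinkings.*

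These vectors define a training set for the linear kernel, with arbitrary labels and $x_i=y_iz_i$.

*Proof.* Let $C=1/L$ and $M=2/\sqrt{1-\nu^2}\ge2$. Represent block $j$ by $\ell_j$ copies of

$$\Big(\frac{1-Cb_j/\ell_j}M,\ \xi_j,\ \frac{a_j}{\ell_j}\Big),$$

where $\xi_j$ makes the norm 1. This is possible because $4/M^2+\nu^2=1$. The remaining points are *anchors* $(1/M,\pm\sqrt{1-M^{-2}},0)$. Since $n\ge3M^2L$, we can take at least $M^2L$ anchors of each sign.

Define $\bar\alpha^t$ by giving each copy of block $j$ the value $C\beta_j^t$. The blocks then contribute $(c_1,c_2,Cu_t)$ to $\omega(\bar\alpha^t)$, with $|c_1|,|c_2|\le1$. Give the two kinds of anchors the total weights $\mu_\pm$ determined by

$$\mu_++\mu_-=M(M-c_1),\qquad\mu_+-\mu_-=-c_2/\sqrt{1-M^{-2}}.$$

The sum lies in $[2,M^2+M]$ and the difference in $[-2,2]$. Thus $\mu_\pm\in[0,M^2]$, which is feasible.

Now $\omega(\bar\alpha^t)=(M,0,Cu_t)$. Anchors have gradient zero, copies of block $j$ have gradient $CW_j(u_t)/\ell_j$, and $G_D(\bar\alpha^t)=C^2\Gamma_t$. Hence anchors never pass. A copy passes, or has $\gamma_i>0$, exactly when its block passes, or is wrong.

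We claim that $w_t=\omega(\bar\alpha^t)$ and that $\alpha_i^t=\bar\alpha_i^t$ whenever $g_i(w_t)\neq0$. Take $\alpha^0=\bar\alpha^0$ and assume the claim up to $t<T$. Then gaps and tests agree with the script up to time $t$. By (b), $\bar\alpha^{t+1}$ agrees with $\alpha^t$ on $\mathcal R_t$, and by (c) it has $\gamma_i=0$ outside $\mathcal R_t$. So it solves step 3. Applying (1) in both directions shows that any two solutions of step 3 have the same image under $\omega$. They therefore agree wherever $g_i\ne0$, which proves the claim. By (a), rounds $0,\dots,T-2$ fail. □

Our first script shows that the factor $\log n$ appears as soon as $f$ drops below 1, already in three dimensions.

**Corollary 5.2.** *For every fixed $f<1$ we have $N(n,f,1)=\Theta(\log n)$.*

*Proof.* The upper bound is Theorem 4.5. For the lower bound let $E=\mathbb R$, let $Q\ge2$ be an integer and put $q=1/Q$. Set $u_{-1}=0$ and $u_t=(-Q)^{T-t}$ for $0\le t\le T$. For $\tau=-1,\dots,T-1$ define

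$$a_\tau=u_{\tau+1}-u_\tau,\quad W_\tau(u)=a_\tau(u_{\tau+1}-u),\quad\ell_\tau=(Q+2)|u_{\tau+1}|,\quad\beta_\tau^t=\mathbf 1[\tau<t].$$

Then $\nu=(Q+1)/(Q+2)$ and $L\le2(Q+2)Q^T$. For $\tau<t$ we have $W_\tau(u_t)\ge0$, and for $\tau\ge t$ its sign is $(-1)^{\tau-t}$. So the blocks wrong at $t$ are $t,t+2,\dots$, which gives (a) and (b). Summing a geometric series gives $\Gamma_t\le\frac{1+q}{1-q}u_t^2$.

A block that is wrong at $t+1$ is not wrong at $t$, and it satisfies $|W_\tau(u_t)|/\ell_\tau\ge\nu(1-q^2)|u_t|$. Thus (c) holds if $\nu(1-q^2)\sqrt{(1-q)/(1+q)}>f$, which is true for a large enough $Q=Q(f)$. Proposition 5.1 now applies with $T=\Omega(\log n)$. □

**Theorem 5.3.** *There is an absolute constant $c$ such that, uniformly over $f\le1/250$, $1\le h\le\infty$ and $n\ge f^{-c}$,*

$$N(n,f,h)=\Theta\Big(\Big(\frac1{f^2h^2}+\frac1{f^{2/3}}\Big)\log n\Big).$$

*Proof.* Only the lower bound remains. Let $p$ be the largest integer with $p\min(h,p)^2\le f^{-2}/6000$, and in this proof let $m=\min(h,p)$. Then $2\le p\le f^{-2}$. Since $2p$ violates the inequality, $p=\Omega((fh)^{-2}+f^{-2/3})$.

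Put $q=\sqrt{1-1/p}$, so that $\frac12\le q^p\le\frac23$, and let $r_t=q^{t-T}\ge1$. Take orthonormal vectors $e_*,e_0,\dots,e_{T-1}$, set $e_j=0$ for $j<0$, and let

$$u_t=-r_te_*-\sum_{j=t}^{T-1}r_je_j.$$

We use a chain of blocks that become wrong one after the other, together with auxiliary blocks that hold the run at the points $u_t$.

*The chain.* For $0\le\tau<T$ let $W_\tau(u)=2r_\tau^2-\langle a_\tau,u\rangle$ and $\ell_\tau=\lceil16pr_\tau\rceil\le17pr_\tau$, where

$$a_\tau=8pr_\tau\Big(e_\tau-\big(1+\tfrac1{4m}\big)q\,e_{\tau-1}+\tfrac{q^{m+1}}{4m}e_{\tau-m-1}-\tfrac1{4p}e_*\Big).$$

The bracket has squared norm less than 3, so $\|a_\tau\|\le\frac{\sqrt3}2\ell_\tau$. Also $2r_\tau^2\le L\ell_\tau$. Direct substitution gives

$$W_\tau(u_t)=8pr_\tau^2\,\mathbf 1[t=\tau]-\frac{2p}mr_\tau^2\,\mathbf 1[\tau-m\le t<\tau]+2r_\tau(r_\tau-r_t).\tag{5}$$

*The auxiliary blocks.* An affine function $A$ can take any prescribed values at $u_0,\dots,u_T$, using the slope $\sum_{j<T}r_j^{-1}(A(u_j)-A(u_{j+1}))e_j$. For $0\le s\le T$ define

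$$\Phi_s(u)=\tfrac12\|u\|^2+A(u)+\sum_{\tau<s}W_\tau(u),\qquad H_s(u)=\langle\nabla\Phi_s(u_s),u_s-u\rangle.$$

Choose the values of $A$ so that $\Phi_{t+1}(u_{t+1})-\Phi_t(u_t)=3r_t^2$ for all $t<T$ and $\min_tA(u_t)=0$.

The blocks are $A$, the $W_\tau$ and the $H_s$. At time $t$ give weight 1 to $A$, to $H_t$ and to all $W_\tau$ with $\tau<t$, and weight 0 to the others. By the definition of $H_t$, the weighted slopes sum to $u_t$, as required.

*We claim that $H_s(u_t)\le0$ for all $s,t$.* Clearly $H_s(u_s)=0$. For $s\ne t$ let $\Sigma$ be the sum of $r_j^2$ over $\min(s,t)\le j<\max(s,t)$. Then $\|u_t-u_s\|^2=\Sigma+(r_s-r_t)^2\le2\Sigma$, so

$$H_s(u_t)=\Phi_s(u_s)-\Phi_s(u_t)+\tfrac12\|u_t-u_s\|^2\le\Phi_s(u_s)-\Phi_s(u_t)+\Sigma.$$

If $t>s$, the right side equals $-2\Sigma+\sum_{s\le\tau<t}W_\tau(u_t)$. This is at most 0, since $W_\tau(u_t)\le2r_\tau^2$ for $\tau<t$.

If $t<s$, the right side equals $4\Sigma-\sum_{t\le\tau<s}W_\tau(u_t)$. We have $\sum_{j\ge1}(q^j-q^{2j})=pq\le p$ and $\Sigma\le pr_t^2$. So the three terms of (5) give

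$$\sum_{t\le\tau<s}W_\tau(u_t)\ge8pr_t^2-2pr_t^2-2pr_t^2\ge4\Sigma.$$

This proves the claim.

*Validity.* By the claim and (5), the only block wrong at $t<T$ is $W_t$, and no block is wrong at $T$. Hence $\Gamma_t=8pr_t^2\ge1$ for $t<T$, which gives (a).

Give each $F\in\{A,H_0,\dots,H_T\}$ the size $1+\lceil2\|\nabla F\|+\max_t|F(u_t)|/f\rceil$. These blocks then never pass before time $T$, and each of them vanishes at some $u_t$. Only the weights of $W_t$, $H_t$ and $H_{t+1}$ change from $t$ to $t+1$, so (b) holds.

For (c), let $\max(0,\tau-h)\le s<\tau$. If $\tau-s\le m$, then $r_\tau\ge r_s/2$. Otherwise $m=p$ and $r_s-r_\tau\ge r_s/3$. In both cases (5) gives $-W_\tau(u_s)\ge\frac{2p}{3m}r_\tau r_s$. Therefore

$$\frac{-W_\tau(u_s)}{\ell_\tau}\ge\frac{2r_s}{51m}>f\sqrt{8p}\;r_s=f\sqrt{\Gamma_s},$$

because $f^2pm^2\le1/6000<1/5202$.

*Size.* We have $\exp(T/2p)\le r_0\le\exp(T/p)$. With $R=pr_0$, the quantities $T$, $\|u_t\|$ and $\|a_\tau\|$ are all $\mathcal O(R)$, and $A(u_t)=\mathcal O(R^2)$. The auxiliary blocks thus have slopes $\mathcal O(R^3)$ and sizes $\mathcal O(R^4/f)$. So $L=\mathcal O(R^5/f)$ and $\nu\le\sqrt3/2$.

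Take $T=\lfloor\frac p{10}\ln n\rfloor$. Then $L=\mathcal O(f^{-11}\sqrt n)$, so $48L\le n$ if $c$ is large enough. Proposition 5.1 yields $T-1=\Omega(p\log n)$ reshrinkings. □

The square root of the gap is essential for a logarithmic bound. Joachims' heuristic looks at the sign of the gradient over a history, and LIBSVM compares the gradient with the current K.K.T. violation. The next statement covers the analogues of both in Algorithm 1.

**Corollary 5.4.** *Replace the threshold in (2) by any number between $0$ and $\max\{|g_j(\omega(\alpha))|:\gamma_j(\alpha)>0\}$. Then for every $h$, Algorithm 1 can need $\lfloor n/32\rfloor-1$ reshrinkings with a normalized kernel.*

*Proof.* Let $T=\lfloor n/32\rfloor$ and $\delta=3^{-T}/2$. With $e_j$ as above and $0\le\tau<T$, put

$$u_t=\delta\sum_{j<t}e_j,\quad a_\tau=\frac{e_\tau-3e_{\tau-1}}4,\quad W_\tau(u)=\langle a_\tau,u_T-u\rangle,\quad\ell_\tau=1,\quad\beta_\tau^t=2\delta\,[3^{t-\tau}-1]_+.$$

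Then $\sum_\tau\beta_\tau^ta_\tau=u_t$, $L=T$ and $\nu^2\le5/8$. The value $W_\tau(u_t)$ is $0$ for $\tau<t$, is $\delta/4$ for $\tau=t$, and is $-\delta/2$ for $\tau>t$. So only block $t$ is wrong at $t$, and exactly the blocks $\tau>t$ pass the modified test. Conditions (a)–(c) hold for this test, and the proof of Proposition 5.1 applies unchanged. □

## 6 Moving Points to Their Bounds

In [4] a removal is annotated with $\alpha_i=C$ or $\alpha_i=0$. So far we have read this as a condition. It can also be read as an assignment, which is harmless for $f=1$. The loop of [4] then becomes the following *eager* solver.

Start from $\alpha=0$ with all points active, and let $G$ denote the current sum of $\gamma_i$ over the active points. While $G>\epsilon$, repeat two steps:

1. Maximize $D$ over a working set of active points that contains one with the largest $\gamma_i$.
2. Move every active point with $|g_i|>f\sqrt{k_{ii}G}$ to the bound indicated by the sign of $g_i$, and deactivate it.

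Then reactivate all points, and resume unless $G\le\epsilon$.

**Proposition 6.1.** *If $f\ge1/\sqrt2$, the eager solver terminates on every training set for every $\epsilon>0$. If $f<1/\sqrt2$, there is a training set on which, with working sets of size one and $\epsilon\le1/3$, it cycles forever.*

*Proof.* Suppose step 2 changes $\alpha$ to $\alpha'$ on a set $S$, and put $G_S=\sum_{i\in S}\gamma_i(\alpha)\le G$. Then

$$\sum_i(\alpha_i'-\alpha_i)g_i=G_S,\qquad\|\omega(\alpha')-\omega(\alpha)\|\le\sum_{i\in S}|\alpha'_i-\alpha_i|\sqrt{k_{ii}}\le\frac{G_S}{f\sqrt G}.$$

By (1), $D(\alpha')-D(\alpha)\ge G_S(1-\frac1{2f^2})$, which is nonnegative for $f\ge1/\sqrt2$. In step 1 some selected point has $\gamma_i>\epsilon/n$. Moving it a fraction $\theta$ of the way to its bound gains at least $\theta\epsilon/n-\theta^2C^2k_{\max}/2$. So each iteration increases the bounded function $D$ by a fixed positive amount, and the solver terminates.

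For $f<1/\sqrt2$, take $n\ge3$ copies of one unit vector and $C=2/n$. The first step sets one variable to $C$. All gradients then equal $1-C$, and $G=(2-C)(1-C)$. For large $n$ we have $(1-C)/(2-C)>f^2$, so all variables are moved to $C$. After reactivation the gap is 2. The map $\alpha_i\mapsto C-\alpha_i$ preserves $D$ and negates the gradient, so the next pass returns to $\alpha=0$. □

**Remark 6.2.** *In this example $n=3$ suffices for every $f<1/2$, which includes all four values $f<1$ tested in [4].*

## 7 Conclusion and Outlook

For normalized kernels, f-safe shrinking in the form of Algorithm 1 fails only logarithmically often in $n$, however accurately the problem is solved. For small $f$ its worst case is of order $f^{-2}\log n$. A history of length $h$ divides this by $h^2$ until $h\approx f^{-2/3}$, and longer histories do not improve the order. Classical thresholds can fail linearly often, which gives a worst-case counterpart to the comparison observed in [4].

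Our bounds count descreenings and do not control the size of the reduced problems. The constants are not optimized, and the lower bounds use the linear kernel on the unit sphere with a chosen starting point. We leave open whether they hold for the RBF kernel. We also leave open whether Theorem 4.5 survives when test (2) is applied after every working set step, with the gap of the active points only, and mistakes are repaired only at full descreenings.
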